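# Estimation beyond the root-$n$ rate for partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partially linear single-index models whose errors are independent of the covariates, we construct an estimator of the regression coefficients that uses neither the error density nor the exact smoothness of the link. After studentization, it is asymptotically normal whether or not the Fisher information of the errors is finite. When the information is finite, it attains the semiparametric bound. For every log-concave error density, we determine the local minimax rate and show that the estimator attains it without logarithmic loss. For uniform errors and a link of smoothness $s\ge2$, this rate is $n^{-(s+1/2)/(s+1)}$. When the information diverges logarithmically, we also obtain the exact efficiency constant, which depends on $s$.

## 1. Introduction

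The partially linear single-index model (PLSIM) of Carroll et al. (1997) lets one group of covariates act on the response linearly and another through an unknown function of a linear combination. Its coefficients are usually estimated from the conditional mean [e.g., Xia and Härdle (2006)]. Liang, Liu, Li and Tsai (2010, Theorem 1) assumed errors independent of the covariates and a link with a Lipschitz third derivative. They showed that profile least squares is root-$n$ normal with covariance $\sigma^2D^{-1}$, where $D$ is defined below, and stated that it is efficient.

That covariance is the bound when only the conditional mean is restricted. Independence carries more information and replaces $\sigma^2$ by $1/I(f)$, where $I(f)$ is the Fisher information of the error density $f$. The two agree only for normal errors. Methods for recovering this gain when $I(f)<\infty$ are classical [Bickel (1982); Schick (1993)]. For single-index models, Xu et al. (2026) recently attained the bound under a Gaussian design, a $C^6$ link and Gaussian-mixture errors.

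For uniform, exponential, truncated normal and many gamma errors, however, $I(f)=\infty$ and the bound is zero. Parametric models then admit faster rates [Woodroofe (1972); Ibragimov and Has'minskii (1981)]. Wang and Gao (2026) and Compton and Schramm (2026) studied adaptation to an unknown symmetric log-concave density in location and linear models, respectively. Hall and Van Keilegom (2009) and Jirak, Meister and Reiß (2014) estimated regression curves under one-sided errors. Closest to our work, Reiß and Selk (2017) obtained the rate $n^{-(s+1/2)/(s+1)}$, $s\le1$, and normal limits for linear functionals of such a curve. Their density has a jump of known size, and their adaptation to $s$ loses a logarithm. We are not aware of a published optimal rate or efficiency bound for the PLSIM when $I(f)=\infty$.

We show that, for log-concave errors, the role of $I(f)$ is played by a truncated information, whose truncation level is set by the smoothness of the link. This quantity gives the optimal rate for each density, and the optimal constant when it diverges logarithmically. A single estimator attains both, and it also attains $D^{-1}/I(f)$ without any shape restriction on $f$. No smoothness of the covariate distribution is needed.

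Section 2 introduces the estimator and gives its asymptotic properties. Section 3 presents matching lower bounds, Section 4 gives examples and Section 5 is a short discussion. Proofs are in the Appendix.

## 2. Selected-score procedure

Suppose that $(Y_i,Z_i,X_i)$, $i=1,\dots,n$, are independent copies from
$$Y=\eta(\Lambda_\alpha)+X^{\mathrm T}\beta+\varepsilon,\qquad \Lambda_\alpha=Z_1+Z_2^{\mathrm T}\alpha,\tag{2.1}$$
where $Z=(Z_1,Z_2^{\mathrm T})^{\mathrm T}\in\mathbb R^p$, $p\ge2$ and $X\in\mathbb R^q$. We fix the first index coefficient at one; the unit-length index is a smooth function of $\alpha$. The parameter $\theta=(\alpha^{\mathrm T},\beta^{\mathrm T})^{\mathrm T}$ lies in a compact set $\Theta\subset\mathbb R^d$, $d=p+q-1$. All values of $\Lambda_\alpha$ lie in a compact interval $\mathcal U$ with integer endpoints.

Let $\|\eta\|_{(s)}$ be the Hölder norm on $\mathcal U$. It bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant of the last one, with exponent $s-\lceil s\rceil+1$. The procedure uses only $\Theta$, $\mathcal U$ and an integer upper bound $\bar s$ for the smoothness. We write $x^{\otimes2}=xx^{\mathrm T}$. In matrix inequalities, a scalar denotes a multiple of the identity.

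### 2.1. Selected-score estimator

We center the covariates within very short intervals of the index. This makes the bias of an estimating equation negligible even if the link is poorly fitted. The link estimate and the score can therefore be chosen by minimizing an estimated variance alone.

Let $j^*=100(p+\bar s)$ and $T=n^{1/j^*}$. A *run* with training size $m$ divides the first $m$ observations into $3j^*+1$ consecutive subsamples of equal size, ignoring any remainder. On the first subsample, compute the least-squares estimator $(\tilde\theta,\tilde\eta)$ over $\Theta\times\{g:\|g\|_{(2)}\le\log n\}$.

Stage $j=1,\dots,j^*$ uses the next three subsamples. Set $\delta=T^{-2-j}$ and, for the current $\tilde\theta$, set $\tilde\Lambda=\Lambda_{\tilde\alpha}$ and $\tilde W=(\tilde\eta'(\tilde\Lambda)Z_2^{\mathrm T},X^{\mathrm T})^{\mathrm T}$.

*Fitting (first subsample).* Divide $\mathcal U$ into dyadic *bins* of a common length in $[T^8/n,2T^8/n)$. A bin is *full* if it contains at least $T^7$ of the $\tilde\Lambda_i$. We form the following pairs $(g,\chi)$.

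- $g=\tilde\eta$, and $\chi$ is the indicator of the full bins.
- Take $k\le n$ and a dyadic length $\ell$ between the bin length and 1. Divide $\mathcal U$ into *blocks* of length $\ell$, and each block into $32\bar s^4$ equal *cells*. Retain a block if each of its cells has at least $k$ observations, and use the first $k$ in each cell. On a retained block, $g$ is a polynomial of degree at most $\bar s$ with the largest integral subject to $g(\tilde\Lambda_i)\le Y_i-X_i^{\mathrm T}\tilde\beta$. Here $\chi$ is the indicator of the full bins in retained blocks.
- The same, with the inequality reversed and the smallest integral.

Such boundary fits are due to Hall and Van Keilegom (2009), Jirak, Meister and Reiß (2014) and Drees, Neumeyer and Selk (2019).

*Selection (second subsample).* With $S(x)=1/(1+e^{-x})$, consider the scores
$$\psi(x)=w_0+\sum_{1\le l\le\log^3n}w_lS\Big(\frac{x-z_l}b\Big),\qquad \psi^\#(x)=\frac1b\sum_{l\ge1}|w_l|S'\Big(\frac{x-z_l}b\Big).$$
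We require $\sum_{l\ge0}|w_l|\le4$, $|z_l|\le n$ and $T^2\delta\le b\le1$, with all parameters multiples of $2^{-\lceil3\log_2n\rceil}$. A *candidate* is a triple $(g,\chi,\psi)$.

Let $\mathbb P$ denote the average over the subsample in use, and let a bar denote the average within a bin of that subsample. Put $e=Y-g(\tilde\Lambda)-X^{\mathrm T}\tilde\beta$ and $U=\chi(\tilde\Lambda)(\tilde W-\overline{\tilde W})$. Let $\operatorname{osc}(g)$ be the sum of the oscillations of $g$ over the bins with $\chi=1$. Define
$$\hat A=\mathbb P\,U^{\otimes2}\psi'(e),\qquad \hat V=\mathbb P\,U^{\otimes2}\{\psi(e)-\overline{\psi(e)}\}^2,$$
$$\hat\nu=\mathbb P\chi\{\psi(e)^2+b\psi^\#(e)\}+b^2+T^{24}\{1+\operatorname{osc}(g)\}^2/n.$$
A candidate is *admissible* if $b\hat A\succeq\hat\nu/\log n$ and $\hat V\succeq\hat\nu/\log n$. Select the admissible candidate minimizing
$$\hat\varsigma^2=\text{the largest eigenvalue of }\hat D^{1/2}\hat A^{-1}\hat V\hat A^{-1}\hat D^{1/2}.$$
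Here $\hat D=\mathbb PU^{\otimes2}$ is computed once, with $g=\tilde\eta$, at the first stage of the first run. In linear regression, Feng et al. (2024) also choose a score by minimizing asymptotic variance.

*Updating (third subsample).* Keeping $\hat A$ from the selection step, the update on a fresh sample is
$$\theta^+=\tilde\theta+\hat A^{-1}\mathbb P\,U\psi(e).\tag{2.2}$$
If $\hat\varsigma/\sqrt n\le\delta/(T\log n)$, compute (2.2) on the third subsample and pass to the next stage with $\tilde\theta=\theta^+$. Otherwise stop, and compute (2.2) on an evaluation sample.

We make two runs. The first has $m_1=\lfloor n/\log n\rfloor$ and is evaluated on the rest of the first half of the data. The second has $m_2=\lfloor n/2\rfloor$ and is evaluated on the second half. For run $l$, let $\hat\theta_l$ be the output and $N_l$ the evaluation sample size. With the final $\hat A$ and $\hat V$ of that run, put
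$$M_l=N_l^{1/2}(\hat D^{1/2}\hat A^{-1}\hat V\hat A^{-1}\hat D^{1/2})^{-1/2},\qquad R_l=M_l\hat D^{1/2}.$$
Using inverse standard deviations as weights, as in Luedtke and van der Laan (2016), we define
$$\hat\theta=(R_1+R_2)^{-1}(R_1\hat\theta_1+R_2\hat\theta_2),\qquad \hat R=\frac{R_1+R_2}{\sqrt2},\qquad\hat\Sigma=(\hat R^{\mathrm T}\hat R)^{-1}.$$
Ties are broken measurably. If a step is undefined or a run does not stop, the output is arbitrary; this has probability tending to zero.

### 2.2. Large-sample properties

Fix $(\theta_0,\eta_0)$, and let $\Lambda=\Lambda_{\alpha_0}$, $W=(\eta_0'(\Lambda)Z_2^{\mathrm T},X^{\mathrm T})^{\mathrm T}$ and $D=E\operatorname{cov}(W\mid\Lambda)$. We use four conditions.

(i) $(Z,X)$ is bounded, and $Z_1$ has a conditional density given $Z_2$. Uniformly over $\Theta$, $\Lambda_\alpha$ has a bounded density, its support is an interval, and each subinterval of length $x$ has probability at least $cx^p$ for some $c>0$.

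(ii) $\|\eta_0\|_{(s)}<C_0$, where $2\le s\le\bar s$.

(iii) $\varepsilon$ is independent of $(Z,X)$ and has mean zero, finite variance $\sigma^2$ and a bounded density $f$.

(iv) $\theta_0$ is interior to $\Theta$ and $D$ is positive definite. Moreover, $E\operatorname{var}\{\eta_0(\Lambda)+X^{\mathrm T}(\beta_0-\beta)\mid\Lambda_\alpha\}>0$ for $\theta\in\Theta\setminus\{\theta_0\}$.

The requirements on $Z$ hold whenever its density is bounded above and below on a convex body and vanishes elsewhere. Condition (iv) expresses identifiability. Our results are uniform over
$$\mathcal N_n=\{(\theta,\eta):\|\eta\|_{(s)}\le C_0,\ |\theta-\theta_0|+\|\eta-\eta_0\|_\infty\le1/\log n\}.$$

Let $I(f)=\int f'^2/f$ if $f$ is absolutely continuous on $\mathbb R$, and $I(f)=\infty$ otherwise. If $f$ is log-concave, take its upper semicontinuous version. Its score $\varphi=-f'/f$ is nondecreasing, and we set it to $-\infty$ and $+\infty$ to the left and right of the support. Let $x_t=\inf\{x:\varphi(x)\ge t\}$ and $f(\pm\infty)=0$, and define
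$$a(t)=f(x_t)+f(x_{-t}),\qquad I_b=\int_0^{1/b}a(t)\,dt .$$
If $f$ has no jump, then $a(t)=E(|\varphi|;|\varphi|>t)$ for almost every $t>0$, so $I_b=E|\varphi|\min(|\varphi|,1/b)$. If it has a jump, then $I_b\asymp1/b$. In both cases $I_b\uparrow I(f)$ as $b\downarrow0$. Gupta et al. (2022) use a related, smoothed information in the location model. Define $r_n$ and $\rho_n$ by
$$n\,r_n^{2+1/s}I_{r_n}=1,\qquad \rho_n=(nI_{r_n})^{-1/2}.\tag{2.3}$$

**Theorem 1.** *Under conditions (i)–(iv), the following hold along every sequence of true values $(\theta,\eta)\in\mathcal N_n$.*

(a) *$\hat R(\hat\theta-\theta)\to N(0,\mathrm{Id})$ in distribution.*

(b) *$n\hat\Sigma\to D^{-1}/I(f)$ in probability and $\sqrt n(\hat\theta-\theta)\to N\{0,D^{-1}/I(f)\}$, where $1/\infty=0$.*

(c) *If $f$ is log-concave, then $\hat\Sigma=O_P(\rho_n^2)$ and $\hat\theta-\theta=O_P(\rho_n)$.*

(d) *If, in addition, $I_{b\log(1/b)}/I_b\to1$ as $b\downarrow0$, then $\hat\Sigma\preceq\{1+o_P(1)\}\rho_n^2D^{-1}$.*

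**Remark 1.** Since $\sigma^2I(f)>1$ for every nonnormal $f$, part (b) improves on the covariance of Liang et al. (2010). The bound in (b) is classical, and our main contributions are (a) for infinite information, (c), (d) and Theorem 2. Our conditions require less smoothness and fewer moments than theirs, but add the boundedness and mass requirements in (i) and (iii).

**Remark 2.** By (a), $(\hat\theta-\theta)^{\mathrm T}\hat\Sigma^{-1}(\hat\theta-\theta)\to\chi^2_d$. For log-concave errors, the resulting confidence ellipsoid has diameter $O_P(\rho_n)$, although $f$ and $s$ are unknown.

## 3. Lower bounds

The infima below extend over all estimators, including those that know $f$, $s$ and the law of $(Z,X)$.

**Theorem 2.** *Assume conditions (i)–(iv), and let $f$ be log-concave.*

(a) *There is $c>0$ such that, for every unit vector $v$,*
$$\liminf_{n\to\infty}\ \inf_{\check\theta}\sup_{\mathcal N_n}P\{|v^{\mathrm T}(\check\theta-\theta)|\ge c\rho_n\}\ge1/4 .$$

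(b) *If $I_b$ is slowly varying, that is, $I_{2b}/I_b\to1$ as $b\downarrow0$, then*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\ \inf_{\check\theta}\sup_{\mathcal N_n}E\min\{K,\rho_n^{-2}(\check\theta-\theta)^{\mathrm T}D(\check\theta-\theta)\}\ge d .$$

*Part (b) also holds without log-concavity if $I(f)<\infty$ and $\rho_n^{-2}$ is replaced by $nI(f)$.*

Thus $\rho_n$ is the local minimax rate for each coefficient, at every design and link satisfying the conditions. Under Theorem 1(d), the loss of $\hat\theta$ is at most $\{1+o_P(1)\}|\hat R(\hat\theta-\theta)|^2$. Hence $\hat\theta$ attains the constant $d$.

## 4. Examples

All errors below are centered. Profile least squares has the rate $n^{-1/2}$ in each case.

**Example 4.1.** For uniform, exponential or truncated normal errors, $\rho_n\asymp n^{-(s+1/2)/(s+1)}$. At $s=4$, the smoothness assumed by Liang et al. (2010), this is $n^{-9/10}$.

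**Example 4.2.** For gamma or Weibull errors with shape $\gamma\in[1,2)$, we have $a(t)\asymp t^{1-\gamma}$ as $t\to\infty$. Hence $\rho_n\asymp n^{-(s+1/2)/(\gamma s+1)}$.

**Example 4.3.** For the gamma density $xe^{-x}$, we have $I_b\sim\log(1/b)$. The efficient covariance is therefore
$$\frac{2s+1}{s}\,\frac{D^{-1}}{n\log n}.$$
The location model has information $\tfrac12n\log n$ [Woodroofe (1972)], which would suggest $2D^{-1}/(n\log n)$. The unknown link costs the further factor $1+1/(2s)$, even when $f$ is known.

## 5. Discussion

With independent errors, both the optimal rate and the efficiency constant in the PLSIM can depend on the smoothness of the link. Our estimator establishes what is attainable, but it is not a practical algorithm: it searches $\exp\{O(\log^4n)\}$ candidates, and its tuning exponents were chosen for the proofs. The results concern a fixed error density. We have not determined the constant in Examples 4.1 and 4.2, nor the optimal rate for densities with infinite information that are not log-concave.

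## Appendix: Proofs of theorems

Constants $c,C>0$ do not depend on $n$ or on the candidate, and "w.h.p." means with probability tending to one. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $H(t)$ be the distance between the laws of $\varepsilon$ and $\varepsilon+t$. Recall that $H$ bounds total variation and that $H^2$ is jointly convex and subadditive over products. Shifting a density with Fisher information $\iota$ by $t$ gives $H^2\le t^2\iota/4$.

### A.1. A lemma on log-concave densities

Let $\Omega(b)=b^2I_b$. Since $a$ is bounded and nonincreasing,
$$\begin{gathered}\Omega(b)/b\text{ is nondecreasing},\qquad\Omega(b)/b^2\text{ is nonincreasing},\\ b\,a(1/b)\le\min\{\Omega(b),\,2b^2(I_b-I_{2b})\}.\end{gathered}\tag{A.1}$$
Also, $cb^2\le\Omega(b)\le Cb$ for $b\le1$. Hence (2.3) has a unique solution, and $h_m=r_m^{1/s}$ satisfies
$$mh_m\Omega(r_m)=1,\qquad cm^{-1/3}\le h_m\le Cm^{-1/(2s+1)}.\tag{A.2}$$

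Let $F$ be the distribution function of $\varepsilon$. The function $J=f\circ F^{-1}$ is concave, because $J'=-\varphi\circ F^{-1}$. Thus $J(u)/u$ is nonincreasing, $J(u)/(1-u)$ is nondecreasing, and
$$|J'(u)|\le\omega(u):=J(u)/\min(u,1-u).$$
Inside expectations, $\omega$ means $\omega\{F(\varepsilon)\}$ and $\varphi$ means $\varphi(\varepsilon)$.

**Lemma.** (a) *$E\min(1,b^2\varphi^2)\le\Omega(b)$, $E\min(1,b^2\omega^2)\le C\Omega(b)$ and $P(\omega>2t)\le a(t)/t$.*

(b) *Let $v=\log\{F/(1-F)\}$ and, for $j\in\mathbb Z$, let $f_j=f\cos^2\{\pi(v-j)/2\}1(|v-j|<1)$. Let $\omega_j$ be the minimum of $\omega\circ F$ on $\{|v-j|\le1\}$. Then $f=\sum_jf_j$ and $\int f_j'^2/f_j\le C\omega_j^2\int f_j$. Moreover, $H^2(t)\le C\Omega(|t|)$.*

(c) *For $k\ge2$, $E\{\min_{i\le k}\varepsilon_i-F^{-1}(1/k)\}^2\le4/\omega(1/k)^2$.*

*Proof.* (a) Integrating $E(|\varphi|;|\varphi|>t)\le a(t)$ over $(0,1/b)$ gives the first bound. To the left of $F(x_{-t})$ we have $J\le f(x_{-t})$, and to the right $J'\le t$. So, for $u\le1/2$,
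$$\omega(u)\le\frac{f(x_{-t})}u+\frac1u\int_0^u\min(t,|J'|).$$
This and its mirror image give the third bound. For the second, take $t=1/b$. Apply Hardy's inequality $\int(u^{-1}\int_0^ug)^2du\le4\int g^2$ to the last term, and use $\int_0^\infty\min(1,y^2/u^2)\,du=2y$ and (A.1) for the other.

(b) The squared cosines sum to one. We have $|f'|/f\le\omega\circ F$ and $v'\le2\omega\circ F$. The monotonicity of $J/u$ and $J/(1-u)$ gives $\omega\circ F\le C\omega_j$ on $\{|v-j|\le1\}$. This set has probability at most $C\int f_j$, since $v(\varepsilon)$ is logistic. The information bound follows. By convexity,
$$H^2(t)\le C\sum_j\min(1,t^2\omega_j^2)\int f_j\le CE\min(1,t^2\omega^2)\le C\Omega(|t|).$$

(c) Write the minimum as $F^{-1}(u)$ and integrate $(F^{-1})'=1/J$. Its distance from $F^{-1}(1/k)$ is at most $-k\log(1-u)/\omega(1/k)$ if $u>1/k$, and at most $\log_+\{1/(ku)\}/\omega(1/k)$ otherwise. Each numerator is stochastically no larger than a standard exponential variable. ∎

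### A.2. Proof of Theorem 1

Steps I–III analyze the initial estimator and one stage. Step IV proves (a) and (b). Steps V and VI construct a good candidate for log-concave errors, and Step VII proves (c) and (d).

*Step I.* Let $w$ be a bounded function of $(Z,X)$. The measure $E(w;\Lambda_\alpha\in du)$ has a density $p_\alpha^w$. Conditionally on $Z_2$, changing $\alpha$ translates this density, so $\alpha\mapsto p^w_\alpha$ is continuous in $L^1$. Now
$$E\{E(w\mid\Lambda_\alpha)\}^2=\int(p_\alpha^w)^2/p^1_\alpha,$$
and $(x,y)\mapsto x^2/y$ is Lipschitz on $\{|x|\le Cy\}$. Hence $E\operatorname{var}(w\mid\Lambda_\alpha)$ is continuous in $\alpha$.

Averaging over intervals of vanishing length is an $L^1$ contraction that converges strongly to the identity. Therefore, if $\alpha\to\alpha_0$ and $B$ is the bin containing $\Lambda_\alpha$,
$$E\operatorname{cov}(W\mid\Lambda_\alpha)\to D,\qquad E\operatorname{cov}(W\mid B)\to D.\tag{A.3}$$

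Divided by $\log n$, the regression functions in the initial fit lie in a fixed bounded class with sup-norm $x$-entropy $O(x^{-1/2})$. Their squared differences, and their products with $\varepsilon$, have finite $L^2$ bracketing integrals and thus form Donsker classes [van der Vaart and Wellner (1996), Theorems 2.7.1 and 2.5.6]. Comparing the least-squares criterion at the fit and at the truth shows that the squared $L^2$ error of the fitted regression is $O_P(n^{-1/2}\log^3n)$.

This error is at least $E\operatorname{var}\{\eta(\Lambda_\alpha)+X^{\mathrm T}(\beta-\tilde\beta)\mid\tilde\Lambda\}$. Condition (iv), continuity and compactness give $\tilde\theta\to\theta_0$ in probability. With $\Delta=\theta-\tilde\theta$, the expression in braces equals $\eta(\tilde\Lambda)+W^{\mathrm T}\Delta+o(|\Delta|)$ uniformly. By (A.3), w.h.p.,
$$|\Delta|\le n^{-1/5},\qquad E(\tilde\eta-\eta)^2(\tilde\Lambda)\le n^{-2/5}.$$

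Let $x$ be the supremum of $|\tilde\eta-\eta|$ on the support of $\tilde\Lambda$. Condition (i) and the Lipschitz bound give $x^2(x/\log n)^p\le Cn^{-2/5}$. Taylor's formula gives $|\tilde\eta'-\eta'|\le C(x\log n)^{1/2}$ on that support. Consequently, w.h.p.,
$$|\Delta|\le T^{-3},\qquad(|\tilde\eta-\eta|+|\tilde\eta'-\eta'|)(\Lambda_\alpha)\le T^{-3}\quad\text{almost surely}.$$

*Step II.* Consider a stage entered with $|\Delta|\le\delta$. Then $\tilde W$ is bounded and tends uniformly to $W$. Writing $t=e-\varepsilon$, a function of the covariates, we have
$$t=(\eta-g)(\tilde\Lambda)+\tilde W^{\mathrm T}\Delta+O(T^{-2}\delta).\tag{A.4}$$
Condition on the data up to the fitting subsample. Let $N$ be the size of a later subsample or of the evaluation sample, so $cn/\log n\le N\le n$. The Chernoff and Hoeffding inequalities show that, w.h.p.:

- the bins that are not full have total probability $O(T^{-1}\log n)$;
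- each full bin receives between $cT^7$ and $CT^8N/n$ observations;
- $|\overline{\tilde W}-E(\tilde W\mid B)|\le T^{-3}$ in each full bin.

Put $U^*=\chi\{\tilde W-E(\tilde W\mid B)\}$. By (A.3), $\hat D\to D$ in probability and
$$D-CP(\chi=0)-o(1)\preceq EU^{*\otimes2}\preceq D+o(1).\tag{A.5}$$
Let $\lambda(y)=E\psi(\varepsilon+y)$, so that $|\lambda'|\le4\|f\|_\infty$. Define
$$\xi=\psi(e)-\lambda(t),\qquad A=EU^{*\otimes2}\lambda'(t),\qquad V=EU^{*\otimes2}\xi^2,$$
and define $\nu$ as $\hat\nu$ with $E$ in place of $\mathbb P$. Note that $N\nu\ge T^{23}$. We claim that w.h.p., for all candidates simultaneously,
$$|\hat\nu-\nu|+b\|\hat A-A\|+\|\hat V-V\|\le CT^{-2}\nu.\tag{A.6}$$

If a variable is bounded by $C$ and has absolute mean at most $C\nu$, Bernstein's inequality puts its average within $T^{-3}\nu$ of its mean, except with probability $2\exp(-cT^{17})$. There are only $\exp\{O(\log^4n)\}$ candidates. Apply this to $\chi(\psi^2+b\psi^\#)(e)$, to $\chi\xi^2$, and to the entries of $bU^{*\otimes2}\psi'(e)$ and $U^{*\otimes2}\xi^2$. Apply it also to their conditional means given the covariates. Replacing $U^*$ by $U$ changes the averages by $O(T^{-3}\nu)$.

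It remains to replace $\xi$ by $\psi(e)-\overline{\psi(e)}=\xi-\bar\xi+\lambda(t)-\overline{\lambda(t)}$. By (A.4) and $\delta\le T^{-2}b$,
$$\mathbb P\chi\{\lambda(t)-\overline{\lambda(t)}\}^2\le C\delta^2+CT^8\{1+\operatorname{osc}(g)\}^2/n\le CT^{-4}\nu.$$
Given the covariates, $N\mathbb P\chi\bar\xi^2$ is a sum over bins of independent variables in $[0,CT^8]$, with total mean at most $CT^{-7}N\nu$. It exceeds $T^{-6}N\nu$ with probability at most $\exp(-cT^9)$. The Cauchy–Schwarz inequality now gives (A.6).

*Step III.* By (A.6), the selected candidate has both $bA$ and $V$ between $\nu/(2\log n)$ and $C\nu$. Hence $\hat\varsigma^2$, $b^2/\nu$ and all eigenvalues of $\hat A^{-1}\hat V\hat A^{-1}$ agree up to powers of $\log n$.

On the fresh sample in (2.2), put $t^0=(\eta-g)(\tilde\Lambda)+\overline{\tilde W}{}^{\mathrm T}\Delta$. Since $|S''|\le S'$,
$$|\psi''|\le\psi^\#/b,\qquad\psi^\#(x+y)\le e^{|y|/b}\psi^\#(x).\tag{A.7}$$
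Thus, where $\chi=1$, (A.4) gives
$$\lambda(t)=\lambda(t^0)+\lambda'(t)U^{\mathrm T}\Delta+O[T^{-2}\delta\,E\{\psi^\#(e)\mid Z,X\}].$$
Because $U$ sums to zero in each bin,
$$|\mathbb PU\lambda(t^0)|\le CT^8\{1+\operatorname{osc}(g)\}/n\le CT^{-4}(\nu/n)^{1/2}.$$
A conditional variance calculation gives $\mathbb P(U-U^*)\xi=O_P\{T^{-3}(\nu/N)^{1/2}\}$. Step II gives $\mathbb PU^{\otimes2}\lambda'(t)=\hat A+O_P(T^{-2}\nu/b)$. Since $\|\hat A^{-1}\|\le Cb\log n/\nu$, we obtain
$$\theta^+-\theta=\hat A^{-1}\mathbb PU^*\xi+O_P\{T^{-3/2}(\delta+\hat\varsigma/\sqrt n)\}.\tag{A.8}$$
Given the earlier data, the variables $U_i^*\xi_i$ are independent, centered and bounded. Their covariance is $V$, where $NV\succeq T^{22}$ and $\hat V^{-1/2}V\hat V^{-1/2}\to\mathrm{Id}$. Lindeberg's theorem therefore applies conditionally.

If the run continues, (A.8) is $o_P(\delta/T)$, so w.h.p. the next stage is entered with the required accuracy. If it stops, then $\delta<T\log n\cdot\hat\varsigma/\sqrt n$, and the remainder is negligible after multiplication by $R_l$.

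Finally, $\|A\|\le C$ and $\nu\ge T^{24}/n$ imply $\hat\varsigma/\sqrt n\ge1/n$. Since $\delta\le1/n$ at stage $j^*$, the run stops by then. The number of stages is fixed, so all these statements hold jointly, provided that admissible candidates exist.

*Step IV.* Huber (1981, Chapter 4, Theorem 4.2) shows that $I(f)$, finite or not, is the supremum of $\{E\psi'(\varepsilon)\}^2/E\psi(\varepsilon)^2$ over compactly supported $C^1$ functions with $E\psi(\varepsilon)^2>0$. Such a function and its derivative are uniformly approximated by Riemann sums of $\int\psi'(z)S\{(x-z)/b\}\,dz$ with small $b$. After dyadic rounding and rescaling, these sums belong to our family for all large $n$.

Fix such a sum with $E\psi'(\varepsilon)>0$, and take $g=\tilde\eta$. Then $t\to0$ uniformly, $\nu$ is bounded, $A\to E\psi'(\varepsilon)D$ and $V\to\operatorname{var}\{\psi(\varepsilon)\}D$. This candidate is admissible w.h.p. Taking the supremum, the selected candidate at every stage satisfies
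$$\hat\varsigma^2\le1/I(f)+o_P(1).\tag{A.9}$$

Step III now shows that $R_l(\hat\theta_l-\theta)$ is asymptotically standard normal, conditionally on the training sample of run $l$. The first of these vectors is determined by the second training sample, so the two limits are independent. This proves (a).

If $\hat\varsigma_l$ is the final value in run $l$, then $M_l\succeq N_l^{1/2}/\hat\varsigma_l$. Thus
$$\hat D^{1/2}\hat\Sigma\hat D^{1/2}=2(M_1+M_2)^{-2}\preceq2\big(N_1^{1/2}/\hat\varsigma_1+N_2^{1/2}/\hat\varsigma_2\big)^{-2},\tag{A.10}$$
where $N_l\sim n/2$. Together with (A.9), this proves (b) when $I(f)=\infty$.

When $I(f)<\infty$, integration by parts gives $A=E\{U^{*\otimes2}\xi\,(-f'/f)(\varepsilon)\}$. The matrix Cauchy–Schwarz inequality yields $A^{-1}VA^{-1}\succeq\{I(f)EU^{*\otimes2}\}^{-1}$. By (A.5), (A.6) and (A.9), $M_l/N_l^{1/2}\to I(f)^{1/2}\mathrm{Id}$, and (b) follows.

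*Step V.* Let $f$ be log-concave. If $I(f)<\infty$, then (c) and (d) follow from (b), so assume $I(f)=\infty$. Consider a stage of a run with training size $m$, and put $r=r_m$, $h=h_m$ and $r'=\max(r,T^2\delta)$. By (A.2), $cn^{-1/3}\le h\le T^{-40}$. We shall prove that
$$\hat\varsigma^2=O_P(1/I_{r'}),\qquad\text{and}\qquad\hat\varsigma^2\le\{1+o_P(1)\}/I_{r'}\ \text{ if $I_b$ is slowly varying}.\tag{A.11}$$

Fix a small $\epsilon>0$, and let $k=\lceil4/\{\epsilon\Omega(r)\}\rceil\asymp mh$. By symmetry, suppose that $\omega^*:=\omega(1/k)\ge\omega(1-1/k)$. Set $b=\max(r',1/\omega^*)$.

Between the $1/k$ and $1-1/k$ quantiles we have $|\varphi|\le\omega^*$, and outside them $f\le2\omega^*/k$. Hence $a(y)\le4\omega^*/k$ for $y>\omega^*$. If $b>r'$, it follows that $I_{r'}-I_b\le4/(kr'^2)\le\epsilon I_{r'}$. In either case,
$$I_b\ge(1-\epsilon)I_{r'}.\tag{A.12}$$
In particular, $b\to0$.

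Take the lower boundary fit with this $k$ and with $\ell\asymp h$. Let $\bar p$ and $\check p$ be the averages of the density of $\tilde\Lambda$ over blocks and cells. By Step I, $\|\bar p-\check p\|_{L^1}\to0$. Blocks with $\bar p\le2\epsilon$ have total probability at most $2\epsilon|\mathcal U|$. The other blocks containing a cell with $\check p<\epsilon$ have total probability at most $64\bar s^4\|\bar p-\check p\|_{L^1}$. If $\ell/h$ exceeds a large constant depending on $\epsilon$, all remaining blocks are retained w.h.p., by Chernoff's inequality. Thus $P(\chi=0)\le2\epsilon|\mathcal U|+o_P(1)$.

On a retained block, let $g_0$ be a Taylor polynomial of $\eta$ of degree $\lceil s\rceil-1$, and let $x^\circ=F^{-1}(1/k)$. Then $Y_i-X_i^{\mathrm T}\tilde\beta=g_0(\tilde\Lambda_i)+\varepsilon_i+O(\ell^s+\delta)$. Define
$$\Gamma=\max_{\text{cells}}|\min\varepsilon_i-x^\circ|+C(\ell^s+\delta).$$
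Part (c) of the Lemma gives $E\Gamma^2\le Cb^2$, conditionally on the covariates.

The polynomial $g_0+x^\circ-\Gamma$ is feasible. Therefore $Q=\Gamma-(g-g_0-x^\circ)$ has mean at most $2\Gamma$ over the block. By the constraints, it is also nonnegative at some point of every cell. Rescale the block to $[0,1]$. Markov's polynomial inequality $\|Q'\|_\infty\le2\bar s^2\|Q\|_\infty$ gives $Q\ge-\|Q\|_\infty/(16\bar s^2)$ and
$$\frac{\|Q\|_\infty}{4\bar s^2}\le\int_0^1|Q|\le2\Gamma+\frac{\|Q\|_\infty}{8\bar s^2}.$$
Hence $|g-g_0-x^\circ|\le C\Gamma$. We absorb $x^\circ=O(\log n)$ into the locations $z_l$ of the score, so that now $t=e-\varepsilon+x^\circ$. Summing over blocks gives
$$E\chi t^2=O_P(b^2),\qquad\operatorname{osc}(g)=O_P(1+b/h).\tag{A.13}$$

*Step VI.* Fix $K\ge1$, and put $\bar b=Kb$ and $y_j=(1-1/\log n)^j$. Define the nondecreasing step function
$$\psi_0(x)=\sum_{0\le j\le\log^2n}(y_j-y_{j+1})\{1(x>x_{y_j/\bar b})-1(x<x_{-y_j/\bar b})\}.$$
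We omit the indicators whose jumps lie outside $[-n/2,n/2]$, where $f$ is exponentially small. Then $|\psi_0|\le\min(1,\bar b|\varphi|)$. The Lemma, the monotonicity of $a$ and $n\bar bI_{\bar b}\to\infty$ give
$$E\psi_0(\varepsilon)^2\le\Omega(\bar b),\qquad\int f\,d\psi_0\ge\{1-o(1)\}\bar bI_{\bar b}.$$
Let $\psi(x)=E\psi_0(x+bL)$, with $L$ standard logistic, so that $\psi^\#=\psi'$. Rounding its parameters, with $b$ rounded up, puts $\psi$ in our family. This changes $\psi$ and $b\psi'$ by $O(n^{-2})$, which is negligible because $\Omega(b)\ge1/n$. We need four bounds, valid for every real $y$.

First, $H(y)\le C\Omega(b)^{1/2}(1+|y|/b)$ and $\Omega(b)\le\Omega(\bar b)/K$. Minkowski's inequality gives
$$\{E\psi(\varepsilon+y)^2\}^{1/2}\le\Omega(\bar b)^{1/2}\{1+CK^{-1/2}(1+|y|/b)\}.\tag{A.14}$$

Second, $\lambda'(y)=E\int f(x-y-bL)\,d\psi_0(x)$. The interval $\{f\ge f(x)/2\}$ contains $x$ and has length bounded below, so $Ef(x-bL)\ge cf(x)$. In the other direction, the Cauchy–Schwarz inequality gives, for any constant $z$,
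$$\lambda(y+b)-\lambda(y)\le H(b)\big\{\|\psi(\varepsilon+y+b)-z\|_{L^2}+\|\psi(\varepsilon+y)-z\|_{L^2}\big\}.\tag{A.15}$$
With (A.7) and (A.14), these yield
$$ce^{-|y|/b}\Omega(b)\le b\lambda'(y)\le C\Omega(\bar b)(1+|y|/b).\tag{A.16}$$

Third, let $x^*$ be the median of $\varepsilon$ and $z=\psi(x^*)$. Since $z$ is a median of $\psi(\varepsilon)$, we have $E\{\psi(\varepsilon)-z\}^2\le2\operatorname{var}\psi(\varepsilon)$. By (A.7), $|\psi(x+b)-\psi(x^*+b)|\le C|\psi(x)-z|$ for all $x$, and $\psi(x^*+b)-z\le C|\psi(x)-z|$ when $|x-x^*|\ge b$. Hence $E\{\psi(\varepsilon+b)-z\}^2\le C\operatorname{var}\psi(\varepsilon)$. Now (A.15) and (A.16) give $\operatorname{var}\psi(\varepsilon)\ge c\Omega(b)$. Applying (A.7) to differences of $\psi$,
$$\operatorname{var}\psi(\varepsilon+y)\ge ce^{-2|y|/b}\Omega(b).\tag{A.17}$$

Fourth, $\log f$ is $(1/\bar b)$-Lipschitz between $x_{-1/\bar b}$ and $x_{1/\bar b}$. For $x$ in this interval,
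$$f(x-y)\ge e^{-|y|/\bar b}f(x)-a(1/\bar b),$$
since the right side is nonpositive when $x-y$ lies outside it. If $I_b$ is slowly varying, (A.1) gives $a(1/\bar b)=o(\bar bI_{\bar b})$. In that case,
$$\lambda'(y)\ge\bar bI_{\bar b}\{1-C(1+|y|/b)/K-o(1)\}.\tag{A.18}$$

By (A.13), (A.14) and (A.16), $\nu=O_P\{\Omega(b)\}$. Here we used $\Omega(b)\ge\max(cb^2,T^{40}/n)$ and $T^{24}/(nh^2)\to0$. By (A.5) and (A.13), we can take $\epsilon$ small and $K_1$ large so that $E(U^{*\otimes2};|t|\le K_1b)\succeq D/2$ with probability arbitrarily close to one. On this event, (A.16) and (A.17) give $bA\succeq c\Omega(b)$ and $V\succeq c\Omega(b)$. So the candidate is admissible w.h.p., and its criterion is $O_P(1/I_b)$. With (A.12), this proves the first part of (A.11).

In the slowly varying case, (A.5), (A.13), (A.14) and (A.18) give
$$V\preceq\bar b^2I_{\bar b}\{D+K^{-1/2}O_P(1)+o_P(1)\},\qquad A\succeq\bar bI_{\bar b}\{D-C\epsilon-K^{-1}O_P(1)-o_P(1)\}.$$
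The $O_P(1)$ terms do not depend on $K$, and this $C$ does not depend on $\epsilon$. Moreover, $I_{\bar b}\sim I_b$. Letting $n\to\infty$, then $K\to\infty$, and then $\epsilon\to0$ proves the second part.

*Step VII.* If $T^2\delta\ge r$, then $1/I_{r'}\le r'^2/\Omega(r)=mhr'^2$. So (A.11) gives $\hat\varsigma/\sqrt n=O_P(T^{-18}\delta)$, and the run continues w.h.p. Each run therefore stops at a stage with $r'=r_m$.

By (A.1), $r_n\le r_m\le(n/m)r_n$. Hence $I_{r_{m_2}}\asymp I_{r_n}$, and (A.10), (A.11) and (a) give (c). Under the assumption of (d), $I_b$ is slowly varying. Since $r_{m_l}\le Cr_n\log(1/r_n)$, we also have $I_{r_{m_l}}\sim I_{r_n}$ for both runs. Then (A.10) and (A.11) give (d). ∎

### A.3. Proof of Theorem 2

Step I introduces a random link and separates ordinary errors from unusually informative ones. Step II shows that the link can absorb a change of $\theta$ at the informative observations. Step III bounds the information in the ordinary ones. Write $r=r_n$, $h=h_n$ and $\rho=\rho_n=rh^{1/2}$.

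*Step I.* Take a compactly supported orthonormal wavelet basis $\{e_{lk}:l\ge0\}$ of $L^2(\mathbb R)$ of class $C^{\bar s+2}$, with the scaling functions included at level 0. It satisfies
$$\sum_{l,k}4^{l(\bar s+1)}\langle g,e_{lk}\rangle^2\le C\|g\|_*^2,\qquad\|g\|_*^2=\int g^2+\int\{g^{(\bar s+1)}\}^2$$
[Meyer (1992), Chapters 2 and 3]. Let $G=\sum2^{-l(\bar s+1)}\zeta_{lk}e_{lk}$, where the $\zeta_{lk}$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $G$ and its first $\bar s$ derivatives are bounded by a constant. The coefficient density has finite Fisher information, so for smooth compactly supported $g$,
$$H^2\{\mathcal L(G),\mathcal L(G-g)\}\le C\|g\|_*^2.\tag{A.19}$$

Fix a smooth function $\mu:\mathcal U\to\mathbb R^d$. For $\tau$ in a fixed ball, put $\theta_\tau=\theta_0+\rho\tau$ and $\eta_\tau=\eta_0-\rho\tau^{\mathrm T}\mu$, and let $m_\tau(Z,X)$ be the corresponding regression function. Generate the data from $\theta_\tau$ and the link $\eta_\tau+c_0rG(\cdot/h)$. Since $r=h^s$, these parameters lie in $\mathcal N_n$ for a small fixed $c_0$ and large $n$.

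Attach to each error a label $j$, so that the pair has joint density $f_j(x)$, as in the Lemma. Call observation $i$ *precise* if its label satisfies $y_i:=r\omega_j>1$, and *ordinary* otherwise. Reveal which observations are precise, together with their labels. With $\pi_n=2r\,a\{1/(2r)\}$, the Lemma gives
$$P(y_i>y)\le P(r\omega>y)\le\pi_n/y,\qquad y\ge1.\tag{A.20}$$
Let $\epsilon_n=nh\pi_n=\pi_n/\Omega(r)$. By (A.1), $\epsilon_n\le4$, and $\epsilon_n\to0$ if $I_b$ is slowly varying.

Ordinary errors have the absolutely continuous subdensity $f_*=\sum_{r\omega_j\le1}f_j$. It equals $f$ where $\omega\circ F\le1/r$ and vanishes where $\omega\circ F>C/r$. Also, $f_*'^2/f_*\le C(\omega\circ F)^2f$. Therefore
$$\int f_*'^2/f_*\le E\min(\varphi^2,r^{-2})+C\pi_n/r^2\le(1+C\epsilon_n)I_r.\tag{A.21}$$

*Step II.* Let $P_\tau$ be the law of the data and the revealed labels, with $G$ integrated out. Put $u_i=\Lambda_i/h$ and $\Delta_i=(m_\tau-m_0)(Z_i,X_i)$, so that $|\Delta_i|\le C\rho|\tau|$. Let $Q_\tau$ be the corresponding law when
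$$Y_i=m_0(Z_i,X_i)+c_0rG(u_i)+\Delta_i1(i\text{ is ordinary})+\varepsilon_i.$$
We claim that, uniformly for bounded $\tau$,
$$H(P_\tau,Q_\tau)\le C|\tau|\epsilon_n^{1/2}+o(1).\tag{A.22}$$

Under $P_\tau$, replacing the argument of $G$ by $u_i$ moves each response by at most $Cr\rho/h\le t_n:=Crh^{3/2}$, since $s\ge2$. By (A.21), the Lemma and (A.1), the cost in $H^2$ is at most
$$Cn\{t_n^2I_r+\Omega(t_n)\}\le Ch^{1/2}\to0.$$

Now condition on the covariates and revealed labels, and let $\kappa=2\bar s+1$. Inspect the precise observations in decreasing order of $y_i$. *Accept* $i$ unless a previously accepted $j$ has $|u_i-u_j|^{-\kappa}>y_i^2$, in which case *reject* it. For accepted $i$, let $d_i$ be the smaller of 1 and the distance from $u_i$ to the other accepted points.

Define $q_{ij}=\min(y_i^2,y_j^2,|u_i-u_j|^{-\kappa})$. For two accepted observations, $q_{ij}=|u_i-u_j|^{-\kappa}$. If $j$ causes the rejection of $i$, then $q_{ij}=y_i^2$. Hence
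$$\Xi:=\sum_{\text{accepted}}d_i^{-\kappa}+\sum_{\text{rejected}}y_i^2\le\#\{\text{precise}\}+\sum_{i\ne j\text{ precise}}q_{ij}.$$
The $u_i$ are independent of the labels and have density at most $Ch$. Moreover, $\int\min(y^2,|u|^{-\kappa})\,du=Cy^{2-2/\kappa}$, and $P\{\min(y_i,y_j)>y\}\le\pi_n^2/y^2$ by (A.20). It follows that
$$E\Xi\le n\pi_n+Cn^2h\pi_n^2\le C\epsilon_n/h.$$

Take a smooth function $b_0$ supported in $(-1/2,1/2)$ with $0\le b_0\le b_0(0)=1$, and set
$$g(u)=\sum_{\text{accepted}}\Delta_i\,b_0\{(u-u_i)/d_i\}.$$
The summands have disjoint supports. Thus $g(u_i)=\Delta_i$ for accepted $i$, $\|g\|_\infty\le C\rho|\tau|$ and $\|g\|_*^2\le C\rho^2|\tau|^2\Xi$. By (A.19), replacing $G$ by $G-g/(c_0r)$ costs at most $Ch|\tau|^2\Xi$ in $H^2$.

The responses now agree with those under $Q_\tau$ at the accepted observations. At the rejected ones they differ by $O(\rho|\tau|)$, which costs at most $Ch|\tau|^2\Xi$ by part (b) of the Lemma.

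At the ordinary observations they differ by $g(u_i)$. This vanishes unless a precise point lies within distance one, so the expected number of nonzero differences is at most $Cn^2h\pi_n=Cn\epsilon_n$. By (A.21), each costs at most $C\rho^2|\tau|^2I_r=C|\tau|^2/n$. Taking expectations and using the triangle inequality proves (A.22).

*Step III.* In the experiment $Q_\tau$, reveal $G$ as well. We have $\nabla_\tau m_\tau=\rho\{W-\mu(\Lambda)+o(1)\}$ uniformly. By (A.21), the Fisher information for $\tau$ satisfies
$$\mathcal I_n(\tau)\preceq(1+C\epsilon_n)\{D_\mu+o(1)\},\qquad D_\mu=E\{W-\mu(\Lambda)\}^{\otimes2}.$$

For (a), take $\mu=0$. The information bound gives $H(Q_0,Q_\tau)\le C|\tau|$. Together with (A.22), this yields $H(P_0,P_{2cv})\le1/2$ for a small fixed $c$ and large $n$. Every test between these two mixtures then errs with probability at least $1/4$ under one of them. Their values of $v^{\mathrm T}\theta$ differ by $2c\rho$, which proves (a).

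For (b), give $\tau$ a smooth prior that vanishes outside the ball of radius $K_0$ and has Fisher information matrix $\mathcal I_0=O(K_0^{-2})$. The van Trees inequality [see Gill and Levit (1995)] states that every estimator satisfies
$$E(\check\tau-\tau)^{\otimes2}\succeq\{E\mathcal I_n(\tau)+\mathcal I_0\}^{-1}.$$
Projecting $\check\tau$ onto the ball, in the metric of $D$, does not increase its loss and bounds that loss by $CK_0^2$. Since $\epsilon_n\to0$, (A.22) transfers the Bayes risk bound from $Q_\tau$ to $P_\tau$. For $K\ge CK_0^2$, the lower limit in (b) is therefore at least $\operatorname{tr}\{D(D_\mu+\mathcal I_0)^{-1}\}$.

Let $K_0\to\infty$, and let $\mu(\Lambda)$ approach $E(W\mid\Lambda)$ in $L^2$. The bound tends to $d$. For a general $f$ with $I(f)<\infty$, the same argument applies directly with $G=0$, no labels and $\rho^{-2}=nI(f)$. ∎
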